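\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, enumerate, amsmath, amsthm, mathrsfs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\d{{\rm d}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mF}{\mathscr{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\hth}{\hat\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Doob Fiducial Inference Calibrated to Every Order\\ in Regular Continuous Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Doob fiducial distribution is the law of the limit of an estimator when the unseen observations are drawn, one after another, from the fitted model. It needs no prior and is coherent across sample sizes. We show that it can also have correct frequentist coverage to every order. Consider a smooth, correctly specified model for i.i.d.\ continuous data which satisfies moment and consistency conditions, and any smooth functions of the parameter whose gradients are linearly independent. We construct one estimator, within $O_P(1/n)$ of the maximum likelihood estimator, whose fiducial quantiles for each of these functions have coverage error smaller than every power of $1/n$, uniformly in the level and on compact parameter sets. For a fixed smooth prior the best error is in general of order $1/n$ with one parameter, and can be of order $n^{-1/2}$ with two. The estimator uses the trend of the scores along the sample, and so depends on the order of the observations. The proof rests on a complete asymptotic expansion of the fiducial distribution in total variation.
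\end{abstract}

Keywords: Confidence distribution; Edgeworth expansion; Martingale posterior; Predictive resampling; Probability matching.

\section{Introduction}

Two things have been asked of a fiducial distribution since \cite{Fisher1930}. Its quantiles should be confidence limits, and it should behave as a conditional probability when more data arrive. If the second demand means updating by Bayes' theorem, the two are rarely compatible. This is the message of \cite{Lindley1958} for exact coverage, and of \cite{Welch1963} for coverage of high asymptotic order.

\cite{Bissiri2025}, building on \cite{Doob1949} and \cite{Fong2023}, offer another way to meet the second demand. They estimate the parameter, simulate the next observation from the fitted model, estimate again, and continue. The law of the limiting estimate is their Doob fiducial distribution. They give conditions for convergence and compare the result with Fisher's distribution in examples. This leaves the first demand: how accurate can the coverage of such a distribution be?

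We prove that, in regular models for i.i.d.\ continuous data, the error can be made smaller than every power of $1/n$. The algorithm stays the same and only the estimator changes. No sufficient statistic, pivot or group structure is needed, and nuisance parameters are allowed. One joint distribution is calibrated for all the coordinates of the parameter, each taken separately.

\subsection{The set up}

Let $X_1,X_2,\ldots$ be i.i.d.\ with density $f(x\mid\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb{R}^d$, and let $\P_\theta$ be their law. Write $\ell(x,\theta)=\log f(x\mid\theta)$, let $\partial$ denote differentiation in the parameter, and let $s=\partial\ell$ be the score, $I$ the information matrix and $L_n$ the likelihood. Let $\hth_n$ be a measurable maximizer of $L_n$. If there is none, put $\hth_n=\hth_{n-1}$, with $\hth_0$ fixed. Write $\hat L_n=L_n(\hth_n)$.

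\begin{definition}
Let $T_m=T_m(X_{1:m})$, $m\ge1$, be estimators with values in $\Theta$. Given $X_{1:n}=x_{1:n}$, draw $X_{m+1}\sim f(\cdot\mid T_m)$ for $m\ge n$. Put $T_\infty=\lim T_m$ if the limit exists in $\Theta$, and otherwise put $T_\infty=\dagger$, the point at infinity of $\Theta$. The Doob fiducial distribution $\Pi_n(\cdot\mid x_{1:n})$ is the law of $T_\infty$.
\end{definition}

This is the construction of \cite{Bissiri2025} with the sample as the state. The same function $T_m$ is applied to observed and to simulated data. Hence, for every $n$,
\begin{equation}\label{coh}
\Pi_n(\cdot\mid x_{1:n})=\int \Pi_{n+1}(\cdot\mid x_{1:n},x)\,f(x\mid T_n)\,\d x .
\end{equation}
This exact identity is what we mean by coherence. It prevents us from adjusting each $\Pi_n$ separately.

Let $\psi_1,\ldots,\psi_p$, $p\le d$, be smooth real functions on $\Theta$ whose gradients are linearly independent at every point. Put
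$$U_n^a(\theta)=\Pi_n\{\vartheta\in\Theta:\psi_a(\vartheta)\le\psi_a(\theta)\}.$$
The value $\psi_a(\theta)$ lies below the fiducial $\alpha$-quantile of $\psi_a$ exactly when $U_n^a(\theta)<\alpha$. So we want each $U_n^a(\theta)$ to be uniform under $\P_\theta$.

Define $\sigma_a^2=\partial\psi_a^\top I^{-1}\partial\psi_a$ and $u_a=I^{-1}\partial\psi_a/\sigma_a$, so that $u_a^\top Iu_a=1$. Let $u_1^*,\ldots,u_p^*$ be the vectors in the span of $u_1,\ldots,u_p$ with $u_a^\top Iu_b^*=\delta_{ab}$. The trend of the scores is
$$V_n^a=\sqrt{\frac3n}\,\sum_{i=1}^n\Big(\frac{2i}{n}-1\Big)\,u_a(\hth_n)^\top s(X_i,\hth_n).$$
Let $h_j^a(v,\theta)$, for $j\ge1$ and $a\le p$, be polynomials in $v\in\mathbb{R}$ with coefficients smooth in $\theta$, and write $h_j=(h_j^1,\ldots,h_j^p)$. Our estimators are
\begin{equation}\label{est}
T_n=\hth_n+\sum_{a=1}^p u_a^*(\hth_n)\sum_{j=1}^n n^{-(j+1)/2}\,\big[h_j^a(V_n^a,\hth_n)\big]_n ,
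\end{equation}
where $[y]_n=y\,1(|y|\le n^{1/8})$. There is one safeguard. We use (\ref{est}) only if it lies in $\Theta$, is within $n^{-3/4}$ of $\hth_n$, and gives a density within Hellinger distance $n^{-3/4}$ of $f(\cdot\mid\hth_n)$. Otherwise $T_n=\hth_n$. Taking all $h_j=0$ gives the maximum likelihood rule.

\subsection{Demonstrative illustration}\label{ss:demo}

For the model $N(\theta,1)$ with $T_m=\bar X_m$, \cite{Bissiri2025} find that $\Pi_n=N(\bar x_n,\sum_{m>n}m^{-2})$. Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions, and let $z_\alpha=\Phi^{-1}(\alpha)$. The coverage of the $\alpha$-quantile is then
\begin{equation}\label{normal}
\alpha-\frac{z_\alpha\varphi(z_\alpha)}{4n}+O(n^{-2}).
\end{equation}
The distribution is slightly too narrow, and a smooth bias correction cannot repair this; see Section \ref{ss:normal}. Our first nonzero correction is
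\begin{equation}\label{normalT}
T_m=\bar X_m+\frac{3}{m^3}\sum_{i=1}^m i\,(X_i-\bar X_m).
\end{equation}
A simulated path which has been moving upwards is pushed a little further up, and likewise downwards. This widens $\Pi_n$ by the missing amount. We will see that a Hermite polynomial in the trend changes the coverage, to leading order, by a positive multiple of the same Hermite polynomial in $z_\alpha$. Every term of the error can therefore be cancelled.

Section 2 reviews earlier work. Section 3 states and proves the theorems. Section 4 computes the first correction and treats some examples, and Section 5 discusses the limits of the result.

\section{Background}

The classical route to a distribution which is both coherent and calibrated is a matching prior. In a regular model with a smooth positive prior $\pi$, the posterior $\alpha$-quantile of $\psi_a$ has coverage
\begin{equation}\label{peers}
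\alpha+n^{-1/2}\varphi(z_\alpha)\,\pi^{-1}\dv(\pi u_a)+O(n^{-1});
\end{equation}
see \cite{Peers1965} and \citet[Chapter 2]{Datta2004}. When $d=1$ only the Jeffreys prior removes the $n^{-1/2}$ term. It removes the $n^{-1}$ term only if the skewness of the score is constant \citep{Welch1963}. For several functions, even the equations $\dv(\pi u_a)=0$ need not have a common solution \citep{Peers1965,Datta1996}.

Higher accuracy is well known when coherence is not required. Confidence limits of any fixed order come from inverting Edgeworth expansions \citep{Hall1983} or iterating the bootstrap \citep{Beran1987,Hall1988}. \cite{Fraser2002} use data-dependent priors, and \cite{Majumder2016} give first and second order matching conditions for generalized fiducial distributions. These methods treat each sample size on its own and do not impose (\ref{coh}).

For predictive resampling in general parametric models, the coverage results known to us are of first order. \cite{Fong2024} prove a Bernstein--von Mises theorem for a preconditioned form of the score recursion of \cite{Holmes2023}. \cite{Wang2026} find the limiting coverage for general predictive rules and make it conservative by bagging; see also \cite{Frazier2026}.

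We borrow several tools. Cancelling one error term at a time is as in \cite{Hall1983}, and the passage from stochastic to Edgeworth expansions follows \cite{Bhattacharya1978}. Integration by parts replaces Cram\'er's condition, as in \cite{Bally2016}. Inequality (\ref{leader}) below is the ``be the leader'' inequality of online learning \citep[Chapter 3]{Cesa2006}, and Lemma \ref{lem:b} is a perturbed test function argument \citep{Kushner1984}. Statistics which track the scores over time are familiar from tests of parameter constancy \citep{Nyblom1989}. The new steps are the expansion of $\Pi_n$ and the use of such a statistic to control it.

\section{General Models}

Smooth means infinitely differentiable, and $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$. We assume the following.
\begin{enumerate}
\item[(A1)] The $f(\cdot\mid\theta)$ are Lebesgue densities on an open subset $\mathcal X$ of a Euclidean space, and $f$ is positive and smooth on $\mathcal X\times\Theta$. For every $\theta$ and $c\ne0$, the gradient of $x\mapsto c^\top s(x,\theta)$ is not identically zero.
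\item[(A2)] For every compact $K\subset\Theta$, multi-index $\nu\ne0$ and $r\ge1$,
$$\sup_{\theta\in K}\E_\theta\sup_{\vartheta\in K}|\partial^\nu\ell(X,\vartheta)|^r<\infty.$$
\item[(A3)] For every compact $K\subset\Theta$ and $\delta>0$,
$$\sup_{\theta\in K}\P_\theta\Big\{\sup_{|\vartheta-\theta|\ge\delta}L_n(\vartheta)\ge L_n(\theta)\Big\}=O(n^{-\infty}).$$
\end{enumerate}
The last part of (A1) implies that $I$ is positive definite, and is equivalent to this when $\mathcal X$ is connected. Our main result is the following.

\begin{theorem}\label{th:main}
Assume (A1)--(A3), and let $\psi_1,\ldots,\psi_p$ be smooth with everywhere linearly independent gradients. There is exactly one sequence $(h_j)$ for which the Doob fiducial distribution of (\ref{est}) satisfies
$$\sup_{\theta\in K}\ \sup_{0<\alpha<1}\big|\P_\theta\{U_n^a(\theta)\le\alpha\}-\alpha\big|=O(n^{-\infty})$$
for every $a\le p$ and every compact $K\subset\Theta$. If only $h_1,\ldots,h_k$ are kept, the error is $O(n^{-(k+1)/2})$.
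\end{theorem}

It follows from two theorems which hold for every choice of $(h_j)$, including the maximum likelihood rule. To state them we need some notation.

Events $A_n$, which may depend on $\theta$, are \emph{rare} if $\P_\theta(A_n)=O(n^{-\infty})$ uniformly on compact sets. We write $Y_n=O_*(a_n)$ if $\{|Y_n|>n^\eps a_n\}$ is rare for every $\eps>0$. Let $D(x,\theta)$ be the vector with coordinates $\partial^\nu\ell(x,\theta)-\E_\theta\partial^\nu\ell(X,\theta)$, $\nu\ne0$, and put
$$\zeta_n(\theta)=(\xi_n,\eta_n),\qquad \xi_n=n^{-1/2}\sum_{i=1}^nD(X_i,\theta),\qquad \eta_n=n^{-3/2}\sum_{i=1}^n i\,D(X_i,\theta).$$
A \emph{polynomial} always involves finitely many coordinates and has coefficients which are smooth functions of $\theta$. The coordinates are treated as free variables, even if the model imposes relations among them. The total variation norm is $\|\cdot\|$.

\begin{theorem}\label{th:tv}
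Under the assumptions of Theorem \ref{th:main}, the following hold for every $(h_j)$.
\begin{enumerate}[i)]
\item For every $n$ and almost every $x_{1:n}$, with probability one the simulated sequence $(T_m)$ either converges in $\Theta$ or eventually leaves every compact subset of $\Theta$.
\item There are polynomials $b_0=1,b_1,b_2,\ldots$ with the following property. Put
$$B_{n,k}(\vartheta)=\sum_{j=0}^kn^{-j/2}b_j(\zeta_n(\vartheta),\vartheta),$$
$$\pi_{n,k}(\vartheta)=\Big(\frac n{2\pi}\Big)^{d/2}\{\det I(\vartheta)\}^{1/2}\,\frac{L_n(\vartheta)}{\hat L_n}\,B_{n,k}(\vartheta).$$
For every $k\ge0$ and compact $K'\subset\Theta$, uniformly for $\theta$ in compact subsets of the interior of $K'$,
$$\|\Pi_n-\pi_{n,k}1_{K'}\,\d\vartheta\|=O_*(n^{-(k+1)/2}).$$
In particular $\E_\theta\Pi_n\{\dagger\}=O(n^{-\infty})$.
\end{enumerate}
\end{theorem}

Let $\He_r$ be the monic Hermite polynomials for $\varphi$, and $\mathrm B$ the beta function. Define linear maps $\mathcal K_j$ on polynomials in one variable by
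\begin{equation}\label{lambda}
\mathcal K_j\He_r=\lambda_{j,r}\He_r,\qquad \lambda_{j,r}=3^{r/2}\,\mathrm B\Big(\frac{j+r+1}2,\ r+1\Big)>0 .
\end{equation}

\begin{theorem}\label{th:cov}
Under the assumptions of Theorem \ref{th:main}, for every $(h_j)$ there are polynomials $e_j^a(z,\theta)$ such that, for every $k$, uniformly in $\alpha$ and on compact sets of $\theta$,
\begin{equation}\label{covexp}
\P_\theta\{U_n^a(\theta)\le\alpha\}=\alpha+\varphi(z_\alpha)\sum_{j=1}^kn^{-j/2}e_j^a(z_\alpha,\theta)+O(n^{-(k+1)/2}).
\end{equation}
Moreover $e_j^a=\bar e_j^{\,a}+\mathcal K_jh_j^a$, where the polynomial $\bar e_j^{\,a}$ depends on the estimator only through $h_1,\ldots,h_{j-1}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
By (\ref{covexp}) the error is $O(n^{-\infty})$ if and only if every $e_j^a$ vanishes. Each $\mathcal K_j$ is invertible, so this holds if and only if
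$$h_j^a=-\mathcal K_j^{-1}\bar e_j^{\,a},\qquad j=1,2,\ldots$$
These equations determine in turn polynomials $h_1,h_2,\ldots$ with smooth coefficients. The first $k$ of them give $e_1^a=\cdots=e_k^a=0$, whatever the later $h_j$ are.
\end{proof}

\subsection{Preliminaries}

From now on $K$ and $K'$ are compact subsets of $\Theta$, with $K$ in the interior of $K'$. Constants $C$ do not depend on the sample size. Covering $K$ by cubes and integrating in each coordinate gives, for smooth $g$,
\begin{equation}\label{sob}
\sup_K|g|\le C\sum_{|\nu|\le d}\int_{K'}|\partial^\nu g|\,\d\theta .
\end{equation}
Apply this to $f$ times a product of derivatives of $\ell$. By (A2) the supremum is integrable in $x$. So all moments of $D$ are smooth in $\theta$ and can be differentiated under the integral sign.

\begin{lemma}\label{lem:dom}
For every event $A$ in $\mF_m=\sigma(X_{1:m})$,
$$\int_A\sup_{\theta\in K}L_m(\theta)\,\d x_{1:m}\le Cm^d\sup_{\theta\in K'}\P_\theta(A)^{1/2}.$$
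\end{lemma}
\begin{proof}
By (A2), $\partial^\nu L_m/L_m$ has norm at most $Cm^{|\nu|}$ in $L^2(\P_\theta)$. Use (\ref{sob}) with $g=L_m$, then Fubini's theorem and the Cauchy--Schwarz inequality.
\end{proof}

Let $\Sigma$ be the covariance of $D$. Let $\gamma$ be the centred, possibly degenerate, Gaussian law of $\zeta=(\xi,\eta)$ with
$$\cov(\xi,\xi)=\Sigma,\qquad\cov(\xi,\eta)=\Sigma/2,\qquad\cov(\eta,\eta)=\Sigma/3 .$$
A superscript $(1)$ or $(2)$ selects the block of first or second derivatives. Put $\Gamma=\cov_\gamma(\zeta,\xi^{(1)})$, which stacks $\cov_\theta(D,s)$ and $\frac12\cov_\theta(D,s)$. Define the linear forms
$$\zeta^\perp=\zeta-\Gamma I^{-1}\xi^{(1)},\qquad Z^a=-u_a^\top\xi^{(1)},\qquad V^a=\sqrt3\,u_a^\top(2\eta^{(1)}-\xi^{(1)}).$$
Under $\gamma$, both $Z^a$ and $V^a$ are standard normal, and $(\zeta^\perp,V^a)$ is independent of $\xi^{(1)}$.

By Rosenthal's inequality each coordinate of $\zeta_n$ has bounded moments of all orders, and so is $O_*(1)$. Call $Y_n$ \emph{expandable} if there are polynomials $y_j$ such that, for every $k$,
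$$Y_n=\sum_{j=0}^kn^{-j/2}y_j(\zeta_n)+O_*(n^{-(k+1)/2}).$$
Sums and products of expandable sequences are expandable. So is $F(\theta,n^{-1/2}Y_n)$ when $F$ is smooth near $\Theta\times\{0\}$. We always use the expansions obtained by formal substitution.

Taylor's theorem, with $\E_\theta\partial D=-\cov_\theta(D,s)$, gives
\begin{equation}\label{taylor}
\begin{split}
\log\{L_n(\theta+t/\sqrt n)/L_n(\theta)\}&=t^\top\xi_n^{(1)}-\tfrac12t^\top It+\cdots,\\
\zeta_n(\theta+t/\sqrt n)&=\zeta_n-\Gamma t+\cdots .
\end{split}
\end{equation}
The omitted terms are $n^{-j/2}$, $j\ge1$, times polynomials in $(t,\zeta_n)$. By (A2), the error in each coordinate after $j=k$ is $(1+|t|)^{k+3}O_*(n^{-(k+1)/2})$, uniformly for $|t|\le\delta\sqrt n$ with $\delta$ small. The same holds after differentiation in $t$.

\begin{lemma}\label{lem:mle}
Outside a rare event $\hth_n$ maximizes $L_n$. The sequences $\sqrt n(\hth_n-\theta)$, $\zeta_n(\hth_n)$ and $V_n^a$ are expandable, with leading terms $I^{-1}\xi^{(1)}$, $\zeta^\perp$ and $V^a$. So is $n(T_n-\hth_n)$, and its expansion is found by ignoring the truncation and the safeguard in (\ref{est}).
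\end{lemma}
\begin{proof}
Take $\delta$ small. Outside a rare event, the Hessian of $n^{-1}\log L_n$ is uniformly negative definite on the $\delta$-ball about $\theta$, by (A2), and the maximum is attained inside this ball, by (A3). Hence $\hat t=\sqrt n(\hth_n-\theta)=O_*(1)$. By (\ref{taylor}) the likelihood equation has the form
$$\hat t=I^{-1}\xi_n^{(1)}+\sum_{j=1}^kn^{-j/2}P_j(\hat t,\xi_n)+O_*(n^{-(k+1)/2})$$
with polynomials $P_j$, and repeated substitution expands $\hat t$. The second line of (\ref{taylor}) then expands $\zeta_n(\hth_n)$ and $V_n^a$; note that $V^a(\zeta^\perp)=V^a(\zeta)$.

For fixed $j$ the truncation in (\ref{est}) acts only on a rare event, and the terms with $j>k$ add up to $O_*(n^{-(k+2)/2+1/8})$. So the correction is $O_*(1/n)$. The Hellinger distance is locally Lipschitz in the parameter, so the safeguard also acts only on a rare event.
\end{proof}

\subsection{Proof of Theorem \ref{th:tv}}

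We first choose the $b_j$ so that $\pi_{m,k}(\theta)$ is nearly a martingale along the simulation. Put
$$W_m=\Big(1+\frac1m\Big)^{d/2}\,\frac{f(X_{m+1}\mid T_m)\,\hat L_m}{\hat L_{m+1}},$$
so that
\begin{equation}\label{step}
\pi_{m+1,k}(\theta)\,f(X_{m+1}\mid T_m)=\pi_{m,0}(\theta)\,W_m\,B_{m+1,k}(\theta)\,f(X_{m+1}\mid\theta).
\end{equation}
Let $G_m(\theta)$ be the event that $W_m\le2$, $|B_{m+1,k}(\theta)|\le2$ and $L_{m+1}(\theta)\le\hat L_{m+1}$. With $\nabla=\nabla_\xi+\nabla_\eta$, let
$$\mL=\tfrac12\nabla^\top\Sigma\nabla-\tfrac12\xi^\top\nabla_\xi-\tfrac32\eta^\top\nabla_\eta .$$
This is the generator of an Ornstein--Uhlenbeck process with stationary law $\gamma$.

\begin{lemma}\label{lem:b}
There are polynomials $b_0=1,b_1,\ldots$ such that, for every $k$, the complement of $G_m(\theta)$ is rare and, uniformly on compact sets,
\begin{equation}\label{defect}
\E_\theta\big|\E_\theta(W_mB_{m+1,k}1_{G_m}\mid\mF_m)-B_{m,k}\big|=O(m^{-1-k/2}).
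\end{equation}
The polynomial $b_j$ depends on the estimator only through $h_1,\ldots,h_j$. If $h_j$ is replaced by $h_j+g$, the change $\delta b_j$ in $b_j$ satisfies
\begin{equation}\label{deltab}
(\mL-j/2)\,\delta b_j=\sum_{a=1}^pg^a(V^a)\,u_a^{*\top}\xi^{(1)}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof polynomials may also involve $Y=D(X_{m+1},\theta)$, which is $O_*(1)$ and independent of $\mF_m$. Let $\E_Y$ denote expectation over $Y$. Put $\hat s=s(X_{m+1},\hth_m)$ and $J_m=-m^{-1}\partial^2\log L_m(\hth_m)$. Outside a rare event $\hth_m$ is a critical point of $L_m$, and so
$$m\log\frac{L_{m+1}(\hth_m+\omega/m)}{L_{m+1}(\hth_m)}=\omega^\top\hat s-\tfrac12\omega^\top J_m\omega+\cdots .$$
The omitted terms are positive integer powers of $1/m$ times polynomials in $\omega$ with expandable coefficients. Maximizing over $\omega$ as in Lemma \ref{lem:mle}, and expanding $\ell(X_{m+1},T_m)$ about $\hth_m$, we get
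\begin{equation}\label{W}
m(W_m-1)=\tfrac d2-\tfrac12\hat s^\top J_m^{-1}\hat s+m(T_m-\hth_m)^\top\hat s+m^{-1}Y_m',
\end{equation}
with $Y_m'$ expandable. The leading term of the right side has $\E_Y$-mean zero, since $\E_\theta s=0$ and $\E_\theta s^\top I^{-1}s=d$. Also
\begin{align*}
\xi_{m+1}&=(1+1/m)^{-1/2}\xi_m+(m+1)^{-1/2}Y,\\
\eta_{m+1}&=(1+1/m)^{-3/2}\eta_m+(m+1)^{-1/2}Y .
\end{align*}
Hence, for a polynomial $b$, we have as formal series in $m^{-1/2}$
\begin{multline*}
\E_Y\{W_m(m+1)^{-j/2}b(\zeta_{m+1})\}-m^{-j/2}b(\zeta_m)\\
=m^{-1-j/2}\Big\{(\mL-j/2)b+\sum_{i\ge1}m^{-i/2}\mathcal A_{j,i}b\Big\}(\zeta_m),
\end{multline*}
where the $\mathcal A_{j,i}$ map polynomials to polynomials.

The first order part of $\mL$ multiplies each monomial by a nonpositive constant, and the second order part lowers the degree. So for $j\ge1$ the operator $\mL-j/2$ is invertible on polynomials, and its inverse preserves smoothness of the coefficients. We have $\mL b_0=0$, and we define $b_j$ for $j\ge1$ by
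\begin{equation}\label{bj}
(\mL-j/2)\,b_j=-\sum_{i=0}^{j-1}\mathcal A_{i,j-i}\,b_i .
\end{equation}

Since $W_m$ and $B_{m+1,k}$ are $1+O_*(m^{-1/2})$, the complement of $G_m$ is rare. Let $S_m$ be the expansion of $W_mB_{m+1,k}$ up to and including the term in $m^{-1-k/2}$. By (\ref{bj}), $\E_YS_m=B_{m,k}$ exactly. The difference $W_mB_{m+1,k}1_{G_m}-S_m$ is $O_*(m^{-(k+3)/2})$ and bounded in $L^2$. So its $L^1$ norm is $O(m^{-1-k/2})$, which proves (\ref{defect}).

Now replace $h_j$ by $h_j+g$. The expansion of $T_m$ changes by that of
$$\delta T=m^{-(j+1)/2}\sum_ag^a(V_m^a,\hth_m)\,u_a^*(\hth_m),$$
which does not involve $Y$. Up to terms of order $m^{-(j+3)/2}$, the change in $W_m$ is
$$\delta T^\top\big\{s(X_{m+1},\theta)+m^{-1/2}\,\partial^2\ell(X_{m+1},\theta)\,I^{-1}\xi_m^{(1)}\big\}.$$
For fixed $b_i$ we have $B_{m+1,k}=B_{m,k}+O_*(1/m)$, and $B_{m,k}$ does not involve $Y$. So $\E_Y(W_mB_{m+1,k})$ changes by
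$$-m^{-1-j/2}\sum_ag^a(V^a)\,u_a^{*\top}\xi^{(1)}$$
and terms of higher order. The equations (\ref{bj}) of index below $j$ are therefore unchanged, and the one of index $j$ gives (\ref{deltab}). Only finitely many $h_i$ enter any term of the expansion of $W_m$, so $b_j$ is free of all $h_i$ with $i>j$.
\end{proof}

Let $\varphi_I$ be the density of $N(0,I(\theta)^{-1})$.

\begin{lemma}\label{lem:lap}
There are polynomials $c_j$ such that the image of $\pi_{n,k}1_{K'}\d\vartheta$ under $y=\sqrt n(\vartheta-\hth_n)$ is within $O_*(n^{-(k+1)/2})$ in total variation, uniformly for $\theta\in K$, of
\begin{equation}\label{local}
\varphi_I(y)\Big\{1+\sum_{j=1}^kn^{-j/2}c_j(y,\zeta_n)\Big\}\d y .
\end{equation}
The difference $c_j(y,\zeta)-b_j(\zeta^\perp-\Gamma y)$ depends on the estimator only through $b_1,\ldots,b_{j-1}$.
\end{lemma}
\begin{proof}
Fix a small $\eps>0$. On the event $L_n(\theta)\le\hat L_n$, the $\P_\theta$-expected mass of $|\pi_{n,k}|1_{K'}$ on $\{|y|>n^\eps\}$ is at most
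$$Cn^{d/2}\int_{K'}\E_\vartheta\big\{|B_{n,k}(\vartheta)|;\ \sqrt n|\hth_n-\vartheta|>n^\eps\big\}\d\vartheta=O(n^{-\infty}).$$
The mass of (\ref{local}) on that set is negligible too. For $|y|\le n^\eps$, put $t=\sqrt n(\hth_n-\theta)+y$ in (\ref{taylor}). Then $\log\{L_n(\vartheta)/\hat L_n\}$ has leading term $-\frac12y^\top Iy$, and $\zeta_n(\vartheta)$ has leading term $\zeta^\perp-\Gamma y$. Expanding the exponential, the determinant and the $b_j$ gives (\ref{local}), with $c_j$ as described. The error is $\varphi_I(y)O_*(n^{-(k+1)/2+C\eps})$, where $C$ is free of $\eps$, and $\eps$ is arbitrary.
\end{proof}

We can now prove the theorem. Let $Q$ be the law of the simulated data given $x_{1:n}$, and $Q^0$ the same law for the maximum likelihood rule. By the definition of $\hth_{l+1}$ we always have $\hat L_lf(X_{l+1}\mid\hth_l)=L_{l+1}(\hth_l)\le\hat L_{l+1}$. So, for $m>n$,
\begin{equation}\label{leader}
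\hat L_n\prod_{l=n}^{m-1}f(X_{l+1}\mid\hth_l)\le L_m(\hth_{m-1})\le\hat L_m .
\end{equation}
Let $A_m$ be the event that $L_m$ has no maximum or that $|\hth_m-\hth_l|>m^{-1/8}$ for some $l\in[m/2,m]$. This event does not involve $\theta$, and it is rare by Lemma \ref{lem:mle}.

We also use an elementary fact, proved by repeatedly halving the index.
\begin{enumerate}
\item[(H)] If $|x_m-x_l|\le m^{-1/8}$ whenever $n<m\le N$ and $\max(n,m/2)\le l\le m$, then $|x_N-x_n|\le Cn^{-1/8}$, with an absolute constant $C$.
\end{enumerate}

\medskip\noindent\emph{Existence.}
Give $x_{1:n}$ the measure $\hat L_n\d x_{1:n}$ and continue with $Q^0$. By (\ref{leader}) and Lemma \ref{lem:dom}, the events $A_m\cap\{\hth_{m-1}\in K'\}$ have summable measures for every compact $K'$. So, for almost every $x_{1:n}$ and $Q^0$-almost surely, only finitely many of them occur, for each $K'$ in a sequence whose interiors exhaust $\Theta$.

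Suppose that such a path has $\hth_l\in K$ for infinitely many $l$, and take $K'$ with $K$ in its interior. For any large such $l$, (H) and induction on $N$ show that $\hth_N\in K'$ and $|\hth_N-\hth_l|\le Cl^{-1/8}$ for all $N\ge l$. The path therefore converges in $\Theta$.

To pass to $Q$ we use the theorem of Kabanov, Liptser and Shiryaev \citep[Chapter VII, \S6]{Shiryaev1996}. It states that if $Q$ is locally absolutely continuous with respect to $Q^0$, and the squared Hellinger distances between their successive conditional laws have a finite sum $Q$-almost surely, then $Q\ll Q^0$. The safeguard bounds this sum by $\sum m^{-3/2}$. Since $T_m-\hth_m\to0$, part i) follows.

\medskip\noindent\emph{Localization.}
Fix $\theta\in K$. Choose compact sets $K\subset K_1\subset K_2\subset K'$, each in the interior of the next. Let $E_n$ be the event that $\hth_n$ maximizes $L_n$ and $|\hth_n-\theta|\le n^{-1/8}$; its complement is rare. Let $\BQ$ be the measure under which $X_{1:n}$ follows $\P_\theta$ restricted to $E_n$, and the later data follow $Q$. Write $\BE$ for its integral. The bounds below hold for large $n$, uniformly in $m\ge n$ and $\theta\in K$.

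Put
$$\Lambda_m=\sum_{l=n}^{m-1}\{\ell(X_{l+1},T_l)-\ell(X_{l+1},\hth_l)\}.$$
Let $\tau$ be the first $m>n$ at which $A_m$ occurs or $|\Lambda_m-\Lambda_l|>m^{-1/8}$ for some $l\in[\max(n,m/2),m]$. By (H), on $\{\tau>m\}$ we have $|\Lambda_m|\le1$, and the segment from $\hth_m$ to $T_m$ lies in $K_1$. On $\{\tau=\infty\}$ the sequence $(T_m)$ converges.

By (\ref{leader}), the $\BQ$-density of $X_{1:m}$ is at most $e^{\Lambda_m}\hat L_m$, and for $m>n$ it is at most $e^{\Lambda_m}L_m(\hth_{m-1})$. The first bound shows that, for $\vartheta\in K'$ and $\mF_m$-measurable $F\ge0$,
\begin{equation}\label{change}
\BE\{\pi_{m,0}(\vartheta)F;\ \tau>m\}\le Cm^{d/2}\,\E_\vartheta F .
\end{equation}

We claim that
\begin{equation}\label{tau}
\BQ(\tau=m)=O(m^{-\infty}).
\end{equation}
Since $|T_l-\hth_l|\le l^{-3/4}$, Taylor expansion about $T_l$ and (A2) show that the increment $(\Lambda_{l+1}-\Lambda_l)1(\tau>l)$ has conditional mean $O(l^{-3/2})$ and $L^r$ norm $O(l^{-3/4})$, for every $r$. By Burkholder's inequality, a sum of consecutive such increments within $[m/2,m]$ has $L^r$ norm $O(m^{-1/4})$. Markov's inequality and a union bound over $l$ deal with the case in which the condition on $\Lambda$ stops the path at $m$. In the other case $A_m$ occurs, $\Lambda_m\le2$ and $\hth_{m-1}\in K_1$. This has measure at most $e^2\int_{A_m}\sup_{K_1}L_m\,\d x_{1:m}$, and Lemma \ref{lem:dom} gives (\ref{tau}).

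\medskip\noindent\emph{Telescoping.}
Let $k>d$. For $\vartheta\in K'$ put $\mu_m(\vartheta)=\E_Q\{\pi_{m,k}(\vartheta);\ \tau>m\}$, a function of $x_{1:n}$. Then $\mu_n=\pi_{n,k}$. With $G=G_m(\vartheta)$, the difference $\mu_{m+1}-\mu_m$ is the $Q$-expectation of
$$(\pi_{m+1,k}1_G-\pi_{m,k})1(\tau>m)+\pi_{m+1,k}1_{G^c}1(\tau>m+1)-\pi_{m+1,k}1_G1(\tau=m+1).$$
In the first term, condition on $\mF_m$ and use (\ref{step}). By (\ref{change}) and (\ref{defect}), it contributes $O(m^{d/2-1-k/2})$ to $\BE|\mu_{m+1}-\mu_m|$. The second contributes $O(m^{-\infty})$, by (\ref{change}) and because $G^c$ is rare under $\P_\vartheta$. So does the third, by (\ref{tau}) and because $|\pi_{m+1,k}|\le Cm^{d/2}$ on $G$. Summing over $m$,
\begin{equation}\label{tele}
\sup_{N\ge n}\BE\int_{K'}|\mu_N-\pi_{n,k}|\,\d\vartheta=O(n^{(d-k)/2}).
\end{equation}

\medskip\noindent\emph{The limit.}
Let $\phi$ be continuous on the compact space $\Theta\cup\{\dagger\}$, and put $F_N=|\int_{K'}\phi\,\pi_{N,k}\,\d\vartheta-\phi(\hth_N)|$. For $\delta>0$, Lemma \ref{lem:lap} gives $\sup_{\vartheta\in K_2}\P_\vartheta(F_N>\delta)=O(N^{-\infty})$. So $\BQ(F_N>\delta,\ \tau>N)=O(N^{-\infty})$ by Lemma \ref{lem:dom}. On $\{\tau>N\}$ we have $\pi_{N,0}\le CN^{d/2}$, so (\ref{change}) gives $\BE(F_N^2;\tau>N)\le CN^d$. Together these imply $\BE(F_N;\tau>N)\to0$. Hence, as $N\to\infty$ with $n$ fixed,
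$$\int_{K'}\phi\,\mu_N\,\d\vartheta\longrightarrow\E_Q\{\phi(T_\infty);\ \tau=\infty\}\quad\text{in }L^1(\BQ).$$
Take a countable dense set of $\phi$ with $|\phi|\le1$, and a subsequence along which all these limits hold almost everywhere. Fatou's lemma, (\ref{tau}) and (\ref{tele}) give
\begin{equation}\label{crude}
\E_\theta\big\{\|\Pi_n-\pi_{n,k}1_{K'}\d\vartheta\|;\ E_n\big\}=O(n^{(d-k)/2}).
\end{equation}

Finally let $k\ge0$ be arbitrary, and apply (\ref{crude}) with a larger $k'$. By Markov's inequality, $\|\Pi_n-\pi_{n,k'}1_{K'}\d\vartheta\|\le n^{-(k+1)/2}$ except with probability $O(n^{(d+k+1-k')/2})$. By Lemma \ref{lem:lap}, $\int_{K'}|\pi_{n,k'}-\pi_{n,k}|\,\d\vartheta=O_*(n^{-(k+1)/2})$. As $k'$ can be taken as large as we like, part ii) follows. \qed

\subsection{Proof of Theorem \ref{th:cov}}

The rank of $\Sigma$ may vary with $\theta$, so we prove the Edgeworth expansion in the form that we need.

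\begin{lemma}\label{lem:edge}
Let $R_n=Z^a(\zeta_n)+\sum_{j=1}^kn^{-j/2}r_j(\zeta_n)$, where the $r_j$ are polynomials. There are polynomials $e_j$ such that, for every $\eps>0$, uniformly in $z$ and on compact sets of $\theta$,
$$\P_\theta(R_n\le z)=\Phi(z)+\varphi(z)\sum_{j=1}^kn^{-j/2}e_j(z)+O(n^{-(k+1)/2+\eps}).$$
The sum $e_j(z)+\E_\gamma(r_j\mid Z^a=z)$ depends on $R_n$ only through $r_1,\ldots,r_{j-1}$.
\end{lemma}

\begin{proof}
Let $\chi_n(t)=\E_\theta e^{\ii tR_n}$, and keep only the finitely many coordinates of $D$ which occur in $R_n$.

Suppose first that $|t|\le n^\eps$, with $\eps$ small. The logarithm $\kappa$ of the characteristic function of $D$ is smooth near zero, with locally uniform bounds in $\theta$. The characteristic function of $\zeta_n$ at $(w,w')$ is
$$\exp\sum_{l=1}^n\kappa\big\{n^{-1/2}(w+lw'/n)\big\}.$$
Expand $\kappa$, and note that each $n^{-1}\sum_l(l/n)^r$ is a polynomial in $1/n$. For arguments of size $O(n^\eps)$, the result is the characteristic function of $\gamma$ times a series $1+\sum_{j=1}^kn^{-j/2}P_j(w,w')$ with polynomials $P_j$. The error, and each fixed derivative of it, is $O(n^{-(k+1)/2+C\eps})$. Differentiation now expands $\E_\theta\{P(\zeta_n)e^{\ii tZ^a(\zeta_n)}\}$ for any polynomial $P$, with leading term $\E_\gamma(Pe^{\ii tZ^a})$. Taylor's formula for $\exp\{\ii t(R_n-Z^a)\}$ then gives
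\begin{equation}\label{cf}
\chi_n(t)=e^{-t^2/2}\Big\{1+\sum_{j=1}^kn^{-j/2}\hat e_j(\ii t)\Big\}+O(n^{-(k+1)/2+C\eps}).
\end{equation}
The $\hat e_j$ are real polynomials, and they vanish at zero because $\chi_n(0)=1$. So $e^{-t^2/2}\hat e_j(\ii t)$ is the Fourier--Stieltjes transform of $\varphi e_j$ for a polynomial $e_j$. It involves no $r_i$ with $i>j$. It involves $r_j$ only through $\ii t\,\E_\gamma(r_je^{\ii tZ^a})$, which is the transform of $-\varphi(z)\E_\gamma(r_j\mid Z^a=z)$.

For large $t$ it is enough to work in a small neighbourhood of a given $\theta$. By (A1) there are a ball in $\mathcal X$ and a directional derivative $\partial_x$ such that $\partial_x(-u_a^\top s)$ is bounded below by a positive constant on the ball. Let $\beta\ge0$ be smooth and not identically zero, with compact support in the ball. Put
$$\mD=n^{-1/2}\sum_{l=1}^n\beta(x_l)\,\partial_{x_l},\qquad M=n^{-1/2}\sum_{l=1}^n\frac{\partial_x(\beta f)}{f}(X_l).$$
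The summands of $M$ are bounded and centred, and integration by parts gives $\E_\theta\mD F=-\E_\theta(MF)$ for the functions $F$ used below.

Let $\mathcal S$ be the class of sequences $F$ for which every $\mD^iF$, $i\ge0$, has bounded moments of all orders. This class is an algebra. It is closed under $\mD$ and under composition with smooth functions whose derivatives are all bounded. It contains $M$ and the coordinates of $\zeta_n$, because $\mD^iM$ and $\mD^i\zeta_n$ are bounded for $i\ge1$. So it contains $R_n$.

Now $\mD Z^a(\zeta_n)$ is an average of bounded i.i.d.\ variables with positive mean, and it differs from $\mD R_n$ by $O_*(n^{-1/2})$. So $\{\mD R_n<c\}$ is rare for some $c>0$. Choose a smooth $\omega$, bounded together with its derivatives, with $\omega(y)=1/y$ for $y\ge c$. For $F\in\mathcal S$,
\begin{align*}
\E_\theta(e^{\ii tR_n}F)&=(\ii t)^{-1}\,\E_\theta\big\{\mD(e^{\ii tR_n})\,\omega(\mD R_n)F\big\}+O(n^{-\infty})\\
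&=-(\ii t)^{-1}\,\E_\theta\big[e^{\ii tR_n}(\mD+M)\{\omega(\mD R_n)F\}\big]+O(n^{-\infty}),
\end{align*}
and the new factor is again in $\mathcal S$. Start from $F=1$ and repeat $r$ times. This gives $|\chi_n(t)|\le C_r|t|^{-r}+O(n^{-\infty})$ for $|t|\ge1$. Hence $\chi_n(t)=O(n^{-\infty})$ uniformly for $|t|\ge n^\eps$, and (\ref{cf}) holds for all $t$.

Esseen's inequality \citep[Section XVI.3]{Feller1971} bounds the uniform distance between a distribution function and an approximation with bounded derivative by $C/T+C\int_{-T}^T|\Delta(t)/t|\,\d t$, where $\Delta$ is the difference of their transforms. Take $T=n^{k+1}$. Use $\Delta(t)=O(|t|)$ for $|t|\le1/T$ and (\ref{cf}) elsewhere. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\noindent\emph{The expansion.}
Fix $a$. By Theorem \ref{th:tv} and Lemma \ref{lem:lap}, the law of $y$ under $\Pi_n$ has the expansion (\ref{local}). We straighten the level sets of $\psi_a$ by replacing $y$ with
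$$y+\frac{u_a}{\sigma_a}\Big[\sqrt n\big\{\psi_a(\hth_n+y/\sqrt n)-\psi_a(\hth_n)\big\}-\partial\psi_a^\top y\Big],$$
where $u_a$, $\sigma_a$ and $\partial\psi_a$ are evaluated at $\theta$. On $|y|\le n^\eps$ this map is the identity plus a series in positive powers of $n^{-1/2}$, with coefficients polynomial in $(y,\zeta_n)$ and free of $(h_j)$. The same is true of its inverse. So the new variable also has an expansion (\ref{local}), with polynomials, again called $c_j$, for which the last assertion of Lemma \ref{lem:lap} still holds.

In the new variable, $\psi_a(\vartheta)\le\psi_a(\theta)$ means $u_a^\top Iy\le Z_n$, where
$$Z_n=\sqrt n\{\psi_a(\theta)-\psi_a(\hth_n)\}/\sigma_a .$$
This is expandable with leading term $Z^a$. Define $\tilde c_j$ by
\begin{equation}\label{ctilde}
\varphi(z)\,\tilde c_j(z,\zeta)=\int\{1(u_a^\top Iy\le z)-\Phi(z)\}\,c_j(y,\zeta)\,\varphi_I(y)\,\d y .
\end{equation}
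It is a polynomial, as one sees by conditioning on $u_a^\top Iy$ and using $\int_{-\infty}^z\He_r\varphi=-\He_{r-1}(z)\varphi(z)$ for $r\ge1$. Since $\Pi_n$ has mass one,
$$U_n^a=\Phi(Z_n)+\varphi(Z_n)\sum_{j=1}^kn^{-j/2}\tilde c_j(Z_n,\zeta_n)+O_*(n^{-(k+1)/2}).$$
The derivatives of $\Phi$ are bounded and are polynomial multiples of $\varphi$. Matching powers of $n^{-1/2}$ in Taylor's formula therefore gives
$$U_n^a=\Phi(R_n)+O_*(n^{-(k+1)/2}),$$
with $R_n$ as in Lemma \ref{lem:edge}. Here $r_j-\tilde c_j(Z^a,\zeta)$ depends on the estimator only through $b_1,\ldots,b_{j-1}$.

Let $e_j^a$ be the polynomials given by Lemma \ref{lem:edge}. The function $\alpha\mapsto\varphi(z_\alpha)e_j^a(z_\alpha)$ vanishes at $0$ and $1$, and its derivative is a polynomial in $z_\alpha$. So it is H\"older continuous of every order below one. The $O_*$ error therefore changes the distribution function by $O(n^{-(k+1)/2+\eps})$, for every $\eps>0$. This proves (\ref{covexp}) with an extra factor $n^\eps$ in the error, which we remove by using $k+1$ in place of $k$.

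\medskip\noindent\emph{The dependence on $h_j$.}
By the construction, $e_j^a$ involves only $h_1,\ldots,h_j$. Replace $h_j$ by $h_j+g$, and write $\delta$ for the resulting changes. It remains to prove that $\delta e_j^a=\mathcal K_jg^a$. Nothing of index below $j$ changes, so
$$\delta c_j=\delta b_j(\zeta^\perp-\Gamma y),\qquad\delta r_j=\delta\tilde c_j(Z^a,\zeta),\qquad\delta e_j^a(z)=-\E_\gamma(\delta r_j\mid Z^a=z).$$
Under $\gamma$ we can write $\zeta=\zeta^\perp-\Gamma y$ with $y=-I^{-1}\xi^{(1)}$. This $y$ has density $\varphi_I$, is independent of $\zeta^\perp$, and satisfies $u_a^\top Iy=Z^a$. Also $\delta\tilde c_j(z,\zeta)$ depends on $\zeta$ only through $\zeta^\perp$. So (\ref{ctilde}) gives
$$\varphi(z)\,\delta e_j^a(z)=-\E_\gamma\big[\{1(Z^a\le z)-\Phi(z)\}\,\delta b_j\big].$$

Let $\zeta(t)$ be the stationary Gaussian process with generator $\mL$. Inverting (\ref{deltab}) with the resolvent of this process, we obtain
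$$\varphi(z)\,\delta e_j^a(z)=\sum_{b=1}^p\int_0^\infty e^{-jt/2}\,\E\Big[\{1(Z^a(0)\le z)-\Phi(z)\}\,g^b(V^b(t))\,u_b^{*\top}\xi^{(1)}(t)\Big]\d t .$$
Given $\zeta(0)$, the means of $\xi(t)$ and $\eta(t)$ are $e^{-t/2}\xi(0)$ and $e^{-3t/2}\eta(0)$. Hence
\begin{gather*}
\cov\{u_b^{*\top}\xi^{(1)}(t),V^b(t)\}=0,\qquad\cov\{u_b^{*\top}\xi^{(1)}(t),Z^a(0)\}=-e^{-t/2}\delta_{ab},\\
\cov\{V^a(t),Z^a(0)\}=\sqrt3\,e^{-t/2}(1-e^{-t})=:\rho_t .
\end{gather*}
Apply Gaussian integration by parts to the factor $u_b^{*\top}\xi^{(1)}(t)$. The terms with $b\ne a$ vanish, and we are left with
$$\delta e_j^a(z)=\int_0^\infty e^{-(j+1)t/2}\,\E\{g^a(V^a(t))\mid Z^a(0)=z\}\,\d t .$$
For $g^a=\He_r$ the conditional expectation is $\rho_t^r\He_r(z)$. The substitution $x=e^{-t}$ gives
$$\int_0^\infty e^{-(j+1)t/2}\rho_t^r\,\d t=3^{r/2}\int_0^1x^{(j+r-1)/2}(1-x)^r\,\d x=\lambda_{j,r},$$
and the proof is complete. \qed

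\section{Illustrations}

If $\Theta$ is convex and $\ell(x,\cdot)$ is concave, then (A3) follows from (A1) and (A2). Indeed, outside a rare event $L_n<L_n(\theta)$ on a small sphere about $\theta$, by (\ref{taylor}), and concavity carries the bound outwards. The assumptions are also unchanged by a smooth reparametrization. So they hold in minimal regular exponential families with smooth positive densities on a connected open set. This includes the gamma model, the multivariate normal model, and the Behrens--Fisher problem with equal sample sizes. They also hold in the Weibull model, where $\ell=\log\theta_1+(\theta_1-1)\log x+\theta_2-e^{\theta_2}x^{\theta_1}$.

\subsection{The first correction}

\begin{proposition}\label{prop}
Under the assumptions of Theorem \ref{th:main}, let $A(\theta)=\E_\theta\{(\partial^2\ell)I^{-1}s\}$. For the maximum likelihood rule, $e_1^a=\dv u_a+A^\top u_a$. The polynomial $h_1^a$ of Theorem \ref{th:main} is $-\dv u_a-A^\top u_a$, which does not involve the trend.
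\end{proposition}

\begin{proof}
Put $t=I^{-1}\xi^{(1)}$. We have $\hat s=s+m^{-1/2}(\partial^2\ell)t+\cdots$ and $J_m=I(\hth_m)-m^{-1/2}(\xi^\perp)^{(2)}+\cdots$. So the coefficient of $m^{-1/2}$ in the $\E_Y$-mean of (\ref{W}) is
$$\big(\tfrac12\partial\log\det I-A\big)^\top t-\tfrac12\,\mathrm{tr}\{I^{-1}(\xi^\perp)^{(2)}\}.$$
This is linear in $\xi$, and $\mL-1/2$ acts on such forms as $-1$. By (\ref{bj}) it equals $b_1$. At the argument $\zeta^\perp-\Gamma y$ we have $t=-y$, and the trace is free of $y$. So by Theorem \ref{th:tv}, up to $O_*(1/n)$ in total variation,
\begin{equation}\label{implicit}
\Pi_n(\d\vartheta)\propto L_n(\vartheta)\,(1+n^{-1/2}A^\top y)\,1_{K'}(\vartheta)\,\d\vartheta .
\end{equation}

We finish with the averaging argument of \cite{Bickel1990}. Fix $\alpha$ and a smooth $\chi$ supported in the interior of $K$. Put $N_n(\vartheta)=1\{U_n^a(\vartheta)\le\alpha\}-\alpha$, and let $\bar\Pi_n$ have density proportional to $L_n1_{K'}$. By Fubini's theorem,
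$$\int\chi(\theta)\,\E_\theta N_n(\theta)\,\d\theta=\int_{K'}\E_\theta\Big\{\int\chi(\vartheta)N_n(\vartheta)\,\bar\Pi_n(\d\vartheta)\Big\}\d\theta .$$
The measure on the right is symmetric in $\theta$ and $\vartheta$. If $\theta\notin K$ and $\chi(\vartheta)\ne0$, one of the two is far from $\hth_n$, so this part contributes $O(n^{-\infty})$. For $\theta\in K$ we may restrict to $|y|\le n^\eps$. There, by (\ref{implicit}),
$$\chi\,\d\bar\Pi_n=\{\chi(\hth_n)+n^{-1/2}(\partial\chi-\chi A)^\top y\}\,\d\Pi_n$$
up to $O_*(n^{-1+C\eps})$. Since $U_n^a$ is a probability integral transform and the atoms of $\psi_a$ under $\Pi_n$ are $O_*(1/n)$, the integral of $N_n$ is $O_*(1/n)$. By (\ref{local}) the integral of $yN_n$ tends to $-\varphi(z_\alpha)u_a$, uniformly outside a rare event. Comparing with (\ref{covexp}), we get $\int\chi\,e_1^a(z_\alpha,\cdot)=-\int(\partial\chi-\chi A)^\top u_a$. Integration by parts gives $e_1^a$, and $\lambda_{1,0}=1$ gives $h_1^a$.
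\end{proof}

Comparison with (\ref{peers}) shows that, to this order, the maximum likelihood rule behaves like a prior with $\partial\log\pi=A$, whether or not such a prior exists. When it exists, it is the maximum likelihood prior of \cite{Hartigan1998}.

\subsection{Normal model}\label{ss:normal}

For $N(\theta,1)$ and $\psi(\theta)=\theta$, equation (\ref{normal}) gives $\bar e_1=0$. An error of $o(n^{-1/2})$ for all $\theta$ therefore forces $h_1=0$, and then $\bar e_2=-z/4$. No $h_2$ which is constant in $v$ can cancel this. So within the class (\ref{est}) the trend is needed, even in the simplest model. Since $\lambda_{2,1}=\sqrt3/6$, the solution is $h_2(v)=\sqrt3\,v/2$. Apart from the truncation and the safeguard, this is (\ref{normalT}).

\subsection{An exponential example}

When $d=1$ and $\psi(\theta)=\theta$, Proposition \ref{prop} and the identity $I'=2\E_\theta(s\,\partial^2\ell)+\E_\theta s^3$ give
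$$e_1=-\tfrac12I^{-3/2}\,\E_\theta s^3$$
for the maximum likelihood rule. For the exponential model with mean $\theta$ this equals $-1$. So the quantiles of the fiducial distribution in Section 4.2 of \cite{Bissiri2025} have coverage
$$\alpha-n^{-1/2}\varphi(z_\alpha)+O(n^{-1}).$$
The first correction is to simulate with mean $(1+1/m)\bar X_m$ in place of $\bar X_m$.

\subsection{Two functions which no prior matches}

Let $X$ be bivariate normal with mean $\theta$ and identity covariance, and take $\psi_1=\theta_1$ and $\psi_2=\theta_2+\theta_1^2/2$. Then $u_1=(1,0)^\top$ and $u_2=(1+\theta_1^2)^{-1/2}(\theta_1,1)^\top$. By (\ref{peers}), a smooth positive prior which removes both $n^{-1/2}$ terms must satisfy
$$\partial_1\log\pi=0,\qquad\partial_2\log\pi=-(1+\theta_1^2)^{-1}.$$
These equations are incompatible on every open set. Theorem \ref{th:main} gives error $O(n^{-\infty})$ for both functions. Here $A=0$, and the estimator begins
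$$T_m=\bar X_m-\frac1m\Big(0,\ \frac1{1+\bar X_{m,1}^2}\Big)^\top+\cdots .$$

\section{Discussion}

In the models considered here, the limit on accuracy found by \cite{Welch1963} is not a consequence of the coherence identity (\ref{coh}). That identity can hold exactly while the coverage is correct to every order, and plain simulation from the fitted model is enough to achieve this.

The price is exchangeability, since (\ref{est}) depends on the order of the data. The dependence is small. By Proposition \ref{prop} and (\ref{deltab}), the polynomial $b_1$ of the calibrated rule does not involve $\eta$. So by Theorem \ref{th:tv}, a reordering chosen independently of the data changes $\Pi_n$ by $O_*(1/n)$ in total variation. There is no loss of first order efficiency, because the leading term of (\ref{local}) is the usual normal law.

The result has limits. It is asymptotic, and we claim neither exact coverage nor that later corrections help at a given small $n$. It concerns the margins of the chosen functions, and not joint regions or other functions. It assumes a correct model and continuous i.i.d.\ data. We have not treated discrete data, regression with a fixed design, models whose support depends on the parameter, or rules in which $\hth_m$ is replaced by a stochastic gradient recursion. We also do not know whether the error can be made exponentially small in analytic models.

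\end{document}
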